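\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Ez}{\mathbf E^0}
\newcommand{\PP}{\mathbf P}
\newcommand{\Pz}{\mathbf P^0}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\lest}{\le_{\mathrm{st}}}
\newcommand{\lecx}{\le_{\mathrm{cx}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\title{Attainable laws of the residual patience\\ in real time queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In a single-server queue with soft deadlines, Earliest Deadline First (EDF) minimizes the residual patience at the start of service in the convex order. We ask which laws of the residual patience can be produced at all, by non-idling, non-preemptive disciplines that do not see the service times. For i.i.d.\ integrable patience times we give the exact answer in heavy traffic, for a class of stationary queues containing the GI/GI/1 queue with finite variances. It consists of one explicit family of inequalities. The convex comparison with EDF has a converse in this limit if and only if the patience is deterministic. In the stable M/GI/1 queue with finite service variance the inequalities hold at every load. For loads at least $1/2$, and under a moment condition, they are sufficient up to an error of the order of the square root of the mean waiting time.
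\end{abstract}
\emph{keywords}: Queues with deadlines; Earliest Deadline First; Achievable region; Martingale coupling; Heavy traffic.

\section{Introduction}
A customer of a real-time queue arrives with a patience $P$ and waits for a time $W$. His \emph{residual patience} on entering service is $R=P-W$. When deadlines are soft nobody leaves unserved, and the negative part of $R$ is the lateness. A non-idling, non-preemptive discipline which ignores the service times cannot change the mean of $R$, but it has a large effect on its law. Requirements on the fraction of late customers, or on percentiles of lateness and earliness, are requirements on this law. To know whether several of them can be met together, one needs to know which laws are possible.

Moyal \cite{Moy} showed that $R$ is smallest in the convex order under Earliest Deadline First (EDF) and largest under Latest Deadline First (LDF). For constant patience this is the classical extremality of FIFO and LIFO \cite{Kin62,Vas}. These results do not say which of the intermediate laws occur. Attainable sets are well understood for vectors of \emph{mean} waiting times \cite{CM,SY}. For laws, the closest work we know is that of Kingman \cite{Kin82}, who studied a class of impartial disciplines in heavy traffic, without deadlines, and found that their limiting waiting times are all mixtures of exponentials. Also in heavy traffic, Doytchinov, Lehoczky and Shreve \cite{DLS} described EDF, Van Mieghem \cite{VM} minimized convex delay costs, and Ata and Olsen \cite{AO} treated convex--concave costs through their convex hull. Each of these three papers concerns one discipline or one type of objective.

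Here we determine the whole attainable set in heavy traffic, for i.i.d.\ integrable patience times of law $F$. Consider for instance the GI/GI/1 queue with finite variances, with the mean waiting time as unit of time. Our main result (Theorem \ref{thm:main}) says that a law $G$ is a limit of laws of $R$ if and only if it is stochastically smaller than $F$ and
\[
\int_{\R}\sup_{y\ge x}\big\{uF(x,y]-G(x,y]\big\}\,dx\ \le\ u+(1-u)\log(1-u),\qquad 0\le u\le1 .
\]
Every such law is reached by running EDF on suitably randomized artificial deadlines. It follows that convex domination of the EDF limit, together with the trivial condition of being stochastically smaller than $F$, is sufficient only for deterministic patience (Corollary \ref{cor:converse}). We also obtain all the heavy-traffic limit laws of the waiting time (Corollary \ref{cor:wait}). For Poisson arrivals, Theorem \ref{thm:poisson} gives a version at fixed load, which is exact in one direction and has an explicit error in the other.

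Section \ref{sec:order} contains two coupling lemmas which do not involve queues. Section \ref{sec:model} describes the model. The theorems are stated and proved in Sections \ref{sec:main} and \ref{sec:poisson}, and discussed in Section \ref{sec:comments}.

\section{The convex ordering and feasible pairs}
\label{sec:order}
For a law $G$ on $\R$ put $\bar G(x)=G(x,\infty)$. We write $G\lest F$ if $\bar G\le\bar F$, and $\lecx$ for the convex order. The $L^1$-Wasserstein distance between laws on $\R$ or $\R^2$ (with the $\ell^1$ norm) is denoted by $d$. For an integrable variable $X$, let $\ell_X(u)$ be the integral over $(0,u)$ of its quantile function. Then
\begin{equation}\label{eq:lorenz}
\E\min(X,x)\le \ell_X(u)+(1-u)x,\qquad x\in\R,\ u\in[0,1].
\end{equation}
We use two classical facts on integrable variables $X$ and $V$.
\begin{itemize}
\item[(S)] One has $\ell_X\le\ell_V$ on $[0,1]$, that is, $X$ is smaller than $V$ in the increasing concave order, if and only if there is a coupling with $\E[X|V]\le V$ (Strassen \cite{Str}).
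\item[(K)] If moreover $\E X=\E V$, that is, if $V\lecx X$, there is a coupling with $\E[X|V]=V$ in which the law of $X$ given $V=v$ is stochastically nondecreasing in $v$, on a set of full measure for the law of $V$ (Kellerer \cite{Kel}; see \cite[Section 3.1]{BHS}).
\end{itemize}

In this section we fix a law $F$ on $[0,\infty)$ with finite mean, and an integrable variable $V$ whose law has support $[0,\infty)$. A \emph{pair} is the law of a vector $(P,Y)$, where $P$ has law $F$ and $Y\ge0$ is integrable. The pair is \emph{feasible} if it can be realized together with a copy of $V$ in such a way that
\[
P\text{ and }V\text{ are independent},\qquad \E[Y|V]\le V .
\]
It is \emph{balanced} if $\E Y=\E V$. Let $q(p,\cdot)$ be the quantile function of $Y$ given $P=p$, and let $\beta(u)=\E q(P,u)$. The letter $U$ always denotes a uniform variable on $(0,1)$.

\begin{lemma}\label{lem:pair}
The following are equivalent.
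\begin{itemize}
\item[(i)] The pair $(P,Y)$ is feasible.
\item[(ii)] $\E\min(Y,a(P))\le\E\min(V,\E a(P))$ for every $F$-integrable function $a\ge0$.
\item[(iii)] $\int_0^u\beta(s)\,ds\le\ell_V(u)$ for all $u\in[0,1]$.
\end{itemize}
If the pair is feasible and balanced, there is a measurable function $y(p,v,r)\ge0$, nondecreasing in $v$, such that for independent $P,V,U$,
\begin{equation}\label{eq:rep}
\big(P,y(P,V,U)\big)\overset{\mathrm{law}}=(P,Y),\qquad \E y(P,v,U)=v\quad\text{for every }v\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Conditioning on $V$ shows that (i) implies (ii). For $0<u<1$ and $a=q(\cdot,u)$, the left side of (ii) equals $\int_0^u\beta+(1-u)\beta(u)$. So (ii) and (\ref{eq:lorenz}) give (iii).

Assume (iii). By (S) there is a variable $X$ distributed as $\beta(U)$ with $\E[X|V]\le V$. Let $H$ be its distribution function, let $\zeta$ be an independent uniform variable, and set $U'=(1-\zeta)H(X-)+\zeta H(X)$. Then $U'$ is uniform and $\beta(U')=X$ a.s. Take $P$ independent of $(V,U')$ and $Y=q(P,U')$. This realizes the pair, and $\E[Y|V,U']=X$. Hence (i) holds.

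In the balanced case choose $(V,X)$ as in (K). Since $U'$ is nondecreasing in $X$, the quantile function $\upsilon(v,\cdot)$ of $U'$ given $V=v$ is nondecreasing in $v$ on a set $\mathcal D$ of full measure. We may assume that $\E q(P,\upsilon(v,U))=v$ on $\mathcal D$. Choose a countable $\mathcal D_0\subset\mathcal D$ dense in $[0,\infty)$, and put
\[
y(p,v,r)=\inf\{q(p,\upsilon(v',r)):v'\in\mathcal D_0,\ v'>v\}.
\]
By dominated convergence $\E y(P,v,U)=v$ for all $v\ge0$. For $v\in\mathcal D$, the variable $y(P,v,U)$ dominates $q(P,\upsilon(v,U))$ and has the same mean, so the two are a.s.\ equal. This gives (\ref{eq:rep}).
\end{proof}

Monotonicity and (\ref{eq:rep}) imply
\begin{equation}\label{eq:lip}
\E|y(P,v,U)-y(P,v',U)|=|v-v'| .
\end{equation}

In our problem only the law of the difference $P-Y$ is prescribed, and its coupling with $P$ has to be found. The next lemma shows that one coupling is best for all the inequalities (iii) at once. For a law $G$ on $\R$, define
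\[
\Lambda_G(u)=\int_\R\sup_{y\ge x}\big\{uF(x,y]-G(x,y]\big\}\,dx,\qquad u\in[0,1].
\]
If $G\lest F$, then $\Lambda_G(1)=\int(\bar F-\bar G)$ is the difference of the means of $F$ and $G$.

\begin{lemma}\label{lem:marginal}
A law $G$ is the law of $P-Y$ for some feasible pair if and only if
\begin{equation}\label{eq:main}
G\lest F\qquad\text{and}\qquad\Lambda_G(u)\le\ell_V(u)\quad\text{for all }u\in[0,1].
\end{equation}
The pair is then balanced if and only if equality holds at $u=1$.
\end{lemma}

\begin{proof}
Realize a feasible pair as $Y=q(P,U)$, with $U$ independent of $P$, and let $G$ be the law of $R=P-Y$. Clearly $G\lest F$. If $x<P\le y$, then either $R\le x<P$ or $x<R\le y$. Therefore
\[
\PP(U\le u,\ R\le x<P)\ge uF(x,y]-G(x,y].
\]
Take the supremum in $y$ and integrate in $x$. This gives $\Lambda_G(u)\le\E[Y;U\le u]=\int_0^u\beta$, which is at most $\ell_V(u)$ by Lemma \ref{lem:pair}.

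Conversely, assume (\ref{eq:main}) and set
\[
c(u,x)=\sup_{y\ge x}\{\bar G(y)-u\bar F(y)\}.
\]
This function is $1$-Lipschitz in $u$ and right-continuous in $x$. Since $\bar G\le\bar F$,
\[
c(0,x)=\bar G(x),\quad c(1,x)=0,\quad c(u,-\infty)=1-u,\quad c(u,+\infty)=0 .
\]
For $x<x'$, the difference
\[
c(u,x)-c(u,x')=\Big(\sup_{x\le y<x'}\ \inf_{y'\ge x'}\{G(y,y']-uF(y,y']\}\Big)^+
\]
is nonincreasing in $u$. So $c$ is a bivariate survival function: $c(u,x)=\PP(U>u,R>x)$, with $U$ uniform and $R$ of law $G$. For $u<u'$,
\[
\PP(u<U\le u',\ R>x)=c(u,x)-c(u',x)\le(u'-u)\bar F(x).
\]
Thus the law of $R$ given $U$ is a.s.\ stochastically smaller than $F$. A quantile coupling, conditionally on $U$, gives a variable $P\ge R$ of law $F$ which is independent of $U$. With $Y=P-R$,
\[
\E[Y;U\le u]=\int_\R\big(u\bar F(x)-\bar G(x)+c(u,x)\big)dx=\Lambda_G(u).
\]
In particular $Y$ is integrable. Given $P$, the event $\{U\le u\}$ has probability $u$, so $\int_0^u\beta\le\E[Y;U\le u]\le\ell_V(u)$. The pair is feasible by Lemma \ref{lem:pair}. The last assertion follows from $\E Y=\Lambda_G(1)$.
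\end{proof}

\section{The queue and its disciplines}
\label{sec:model}
Consider a stationary G/GI/1 queue of load $\rho<1$. The arrival times $T_n$ form a simple stationary ergodic point process $A$ of intensity $\lambda$, with Palm probability $\Pz$. The service times are positive, i.i.d.\ and independent of $A$. Customer $C_n$ has a patience $P_n$ of law $F$ and a deadline $D_n=T_n+P_n$. He also carries a uniform variable $U_n$, to be used for randomization. All the $P_n$ and $U_n$ are independent of each other, of $A$ and of the service times.

Disciplines are non-idling and non-preemptive, and do not know the service time of a customer before selecting him. By the interchange argument (see \cite[Chapter 4]{BB} and \cite{Moy}), we may attach the service times to the successive services instead of the customers. The point process $S$ of service starts and the right-continuous number $Q(t)$ of waiting customers are then the same as under FIFO, and
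\[
Q(t)-Q(s)=A(s,t]-S(s,t].
\]
Formally, a \emph{discipline} is a shift-compatible rule which matches the customers of each busy period with its service starts, so that $C_n$ starts at a time $B_n\ge T_n$. Our necessary conditions hold for all such rules, even anticipating ones. The disciplines that we construct use only the past.

Put $W_n=B_n-T_n$ and $R_n=P_n-W_n$. Under $\Pz$ we write $P,W,R$ for $P_0,W_0,R_0$. For shift-compatible marks $X_n,X'_n$, Campbell's formula reads
\begin{equation}\label{eq:campbell}
\E\,\#\{n:T_n+X_n\le0<T_n+X'_n\}=\lambda\,\Ez(X'_0-X_0)^+ .
\end{equation}
Let $\hat Q=Q/\lambda$. Then $m:=\E\hat Q(0)=\Ez W$ for every discipline. We assume $m<\infty$.

Suppose that some customers are coloured red. The number of red customers waiting at time $0$ is at least
\begin{equation}\label{eq:Z}
Z=\sup_{s\ge0}\big(\#\{\text{red arrivals in }(-s,0]\}-S(-s,0]\big).
\end{equation}
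It equals $Z$ if red customers have priority, as one sees by going back to the last time when none of them was waiting. Colour red those with $D_n\le x$. By (\ref{eq:campbell}), the mean number of them waiting is $\lambda\Ez(x-R)^+-\lambda\E(x-P)^+$. So the comparison of \cite{Moy},
\begin{equation}\label{eq:moyal}
R^{\mathrm{EDF}}\lecx R,
\end{equation}
holds for all the disciplines considered here.

A \emph{target discipline} gives $C_n$, on arrival, a target waiting time $Y_n\ge0$ which is a function of $(P_n,Q(T_n-),U_n)$. It always selects the waiting customer with the smallest $T_n+Y_n$, ties being broken by order of arrival.

In heavy traffic we choose the unit of time so that waiting times remain of order one. We thus consider a sequence of queues with the same patience law $F$ and with $\lambda\to\infty$, and omit the index of the sequence. The hypothesis is the following.
\begin{itemize}
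\item[(H)] For every $t>0$, both $A(0,t]/\lambda$ and $S(0,t]/\lambda$ tend to $t$ in probability. Moreover $\hat Q(0)$ converges in law to a variable $V$ with support $[0,\infty)$, and $m\to\E V<\infty$.
\end{itemize}

\paragraph{The GI/GI/1 queue.}
Let $\xi,\sigma$ be positive variables of mean one with $0<\operatorname{Var}\xi+\operatorname{Var}\sigma<\infty$. Take i.i.d.\ interarrival times distributed as $\xi/\lambda$ and service times distributed as $\rho\sigma/\lambda$, where $1-\rho=(\operatorname{Var}\xi+\operatorname{Var}\sigma)/(2\lambda)$. Then (H) holds with $V$ exponential of mean one, so that
\[
\ell_V(u)=u+(1-u)\log(1-u).
\]
Indeed, by Kingman's heavy-traffic theorem, $W^{\mathrm{FIFO}}$ converges to $V$ in law and $m\to1$ \cite[Chapter X]{Asm}. By the distributional form of Little's law \cite{HN}, $Q(0)$ is distributed as $A(0,W^{\mathrm{FIFO}}]$, with $W^{\mathrm{FIFO}}$ independent of the stationary process $A$. The law of large numbers gives the assertions on $A$ and $\hat Q(0)$. Finally,
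\begin{equation}\label{eq:starts}
S(0,t]\le1+N(t),
\end{equation}
where $N$ is the renewal counting process formed by the durations of the services started after time $0$. Hence $\E(S(0,t]/\lambda-t)^+\to0$. Since $S(0,t]/\lambda$ has mean $t$, it converges to $t$ in $L^1$.

\section{Attainable laws in heavy traffic}
\label{sec:main}
Call a law $G$ \emph{attainable} if one can choose a discipline in each queue of the sequence so that the law of $R$ under $\Pz$ converges weakly to $G$. Attainable pairs are defined in the same way, with $(P,W)$ in place of $R$.

\begin{theorem}\label{thm:main}
Assume (H). A pair is attainable if and only if it is feasible. A law $G$ on $\R$ is attainable if and only if
\[
G\lest F\qquad\text{and}\qquad\Lambda_G(u)\le\ell_V(u)\quad\text{for all }u\in[0,1].
\]
In both cases target disciplines suffice.
\end{theorem}

\begin{proof}
Since $\Ez W=m$ is bounded, the laws of $(P,W)$ are tight. By Lemma \ref{lem:marginal}, it is enough to show that all their limit points are feasible pairs, and that every feasible pair is attained by target disciplines.

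\emph{Step 1: the queue length is nearly constant during a wait.} This is the snapshot principle of heavy-traffic theory \cite{Rei}. By monotonicity and stationarity, the convergence of $A/\lambda$ and $S/\lambda$ in (H) is uniform on compact intervals. So for every $h>0$ the oscillation $\omega_h$ of $\hat Q$ on $[-h,h]$ tends to $0$ in probability. The variables $A(0,t]/\lambda$ have mean $t$, hence they converge in $L^1$ and are uniformly integrable. By the definition of $\Pz$, for $\delta>0$ and $f$ bounded and Lipschitz,
\begin{gather*}
\Pz(\omega_h>\delta)\le\E\big[\lambda^{-1}A(0,1];\ \omega_{h+1}>\delta\big]\to0,\\
\Ez f(\hat Q(0-))=\E\Big[\lambda^{-1}\sum_{0<T_n\le1}f(\hat Q(T_n-))\Big]\to\E f(V).
\end{gather*}

\emph{Step 2: necessity.} Pass to a subsequence along which $(P,W,\hat Q(0-))$ converges in law under $\Pz$, say to $(P,Y,V)$. Then $P$ and $V$ are independent. For $f\ge0$ bounded and Lipschitz, Campbell's formula gives
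\[
\Ez\int_0^{\min(W,h)}f(\hat Q(s))\,ds\le\Ez\int_0^{W}f(\hat Q(s))\,ds=\E\big[\hat Q(0)f(\hat Q(0))\big].
\]
By Step 1 the left side tends to $\E[\min(Y,h)f(V)]$. By (H) the right side tends to $\E[Vf(V)]$. Letting $h\to\infty$ yields $\E[Y|V]\le V$.

\emph{Step 3: balanced pairs.} For a target discipline with $\Ez Y_0<\infty$, put
\[
K=\#\{n:B_n\le0<T_n+Y_n\},\qquad J(t)=\#\{n:T_n\le t,\ T_n+Y_n>0\},\quad t\le0 .
\]
By (\ref{eq:campbell}) these numbers are finite, and
\begin{equation}\label{eq:K}
\E K=\lambda\Ez(Y_0-W)^+,\qquad \Ez|W-Y_0|=m-\Ez Y_0+2\E K/\lambda .
\end{equation}

\begin{lemma}\label{lem:path}
If $K>0$, then $K=J(t)-Q(t)$ for some $t\le0$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:path}]
Let $t$ be the last service start of a customer counted in $K$. This customer was selected at $t$, so the $Q(t)$ customers left waiting all have $T_n+Y_n>0$. The other customers counted in $J(t)$ have started by time $t$, and they are exactly those counted in $K$.
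\end{proof}

Let $(P,Y)$ be feasible and balanced, and let $y$ be given by Lemma \ref{lem:pair}. Fix $h>0$ and use the targets
\[
Y_n=\min\big(h,\ y(P_n,\hat Q(T_n-),U_n)\big).
\]
Only customers with $T_n>-h$ are counted in $J$. Hence $K\le A(-h,0]$, and by Lemma \ref{lem:path},
\[
K\le\Big(J(0)-\min_{[-h,0]}Q\Big)^+.
\]
Let $v^*=\max_{[-h,0]}\hat Q$. Given $(A,S,Q)$, the variable $J(0)$ is a sum of independent Bernoulli variables, with variance at most $A(-h,0]$. Its conditional mean can only increase if each $\hat Q(T_n-)$ is replaced by $v^*$. It is therefore at most $\int A(-s,0]\,\mu(ds)$, where $\mu$ is the law of $\min(h,y(P,v^*,U))$ with $v^*$ held fixed. Since $\mu$ has mean at most $v^*$, this integral is at most
\[
\lambda v^*+\sup_{0\le s\le h}\big|A(-s,0]-\lambda s\big| .
\]
Chebyshev's inequality and Step 1 show that $K/\lambda\to0$ in probability. By uniform integrability, $\E K/\lambda\to0$.

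By Step 1 and (\ref{eq:lip}), the law of $(P,Y_0)$ under $\Pz$ converges for $d$ to that of $(P,\min(Y,h))$. Since $m\to\E Y$, (\ref{eq:K}) gives $\Ez|W-Y_0|\to\E(Y-h)^+$. Consequently
\[
\limsup\, d\big((P,W),(P,Y)\big)\le2\,\E(Y-h)^+ .
\]
If $h$ tends to infinity slowly enough along the sequence, the pair is attained.

\emph{Step 4: other feasible pairs.} Let $\E[Y|V]\le V$ with $P$ independent of $V$, and let $U$ be independent of $(P,Y,V)$. For $0<\delta<1$ set
\[
Y^\delta=Y+\delta^{-1}\big(V-\E[Y|V]\big)\one_{\{U<\delta\}}.
\]
The pair $(P,Y^\delta)$ is feasible and balanced, and $\PP(Y^\delta\ne Y)\le\delta$. Step 3 and a diagonal argument complete the proof.
\end{proof}

We can now decide whether the convex comparison has a converse. Let $\pi(x)=\E(P-x)^+$. For $v>0$ let $\varphi(v)$ be the solution of $\pi(\varphi(v))=v$, and put $\varphi(0)=\infty$. This is the frontier function of \cite{DLS}. Let $G_*$ be the law of $R_*=\min(P,\varphi(V))$, with $P$ and $V$ independent. Then
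\begin{equation}\label{eq:star}
\bar G_*(x)=\bar F(x)\,\PP(V<\pi(x)),\qquad\E(R_*-x)^+=\E(\pi(x)-V)^+ .
\end{equation}

\begin{cor}\label{cor:converse}
Assume (H). The law of $R$ converges weakly to $G_*$ under EDF, and to $F$ under LDF. Every attainable law $G$ of mean $\E P-\E V$ satisfies
\begin{equation}\label{eq:sandwich}
G_*\lecx G\lest F .
\end{equation}
All the laws satisfying (\ref{eq:sandwich}) are attainable if and only if $F$ is a Dirac mass.
\end{cor}

\begin{proof}
For a feasible pair, the inequality $(P-Y-x)^+\ge(P-x)^+-Y$ gives $\E[(P-Y-x)^+|V]\ge(\pi(x)-V)^+$. Hence
\begin{equation}\label{eq:lower}
\E(P-Y-x)^+\ge\E(R_*-x)^+,\qquad x\in\R,
\end{equation}
which proves (\ref{eq:sandwich}) when the means agree.

The pair $(P,(P-\varphi(V))^+)$ is feasible, so some disciplines attain $G_*$. The variables $(R-x)^+\le(P-x)^+$ are uniformly integrable. By (\ref{eq:moyal}), every limit point $(P,Y)$ of the EDF pairs therefore satisfies the reverse of (\ref{eq:lower}). It is also feasible, so equality holds for all $x$, and $P-Y$ has law $G_*$.

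Under LDF the customers with $D_n\ge-h$ have priority, and they include all those who arrived after $-h$. By (\ref{eq:campbell}) and (\ref{eq:Z}), for every $M>0$,
\[
\Ez\min(W,h)\le\E\sup_{0\le s\le M}\big(\hat Q(0)-\hat Q(-s)\big)+\E(P+h-M)^+ .
\]
The supremum is at most $\min(\omega_M,A(-M,0]/\lambda)$, so its mean tends to $0$. Letting $M\to\infty$ shows that $W\to0$ in probability.

If $F=\delta_p$, then (\ref{eq:sandwich}) says that $G$ is the law of $p-Y$ with $Y\ge0$ and $V\lecx Y$. The pair $(p,Y)$ is feasible by (S).

Otherwise, choose $p$ in the support of $F$ with $\bar F(p)>0$. Since $V$ is unbounded, (\ref{eq:star}) gives $\bar G_*(p)<\bar F(p)$. Choose $b>p$ with $\bar G_*(p)<\bar F(b)$. Then choose $a<p$ so close to $p$ that the average of $\bar G_*$ over $[a,b]$ is at most $\bar F(b)$. Let $\bar G$ equal this average on $[a,b)$, and $\bar G_*$ elsewhere. In other words, $G$ is obtained by moving the mass of $G_*$ in $(a,b)$ to the two endpoints while preserving the mean. So (\ref{eq:sandwich}) holds. But $G$ does not charge $(a,b)$, whence
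\[
\Lambda_G(u)\ge u\int_a^pF\big((x,b)\big)\,dx,
\]
and the integral is positive. On the other hand $\ell_V(u)=o(u)$ as $u\to0$, because $0$ is in the support of $V$. By Theorem \ref{thm:main}, $G$ is not attainable.
\end{proof}

Taking $F=\delta_0$ in Theorem \ref{thm:main} and in Lemma \ref{lem:pair}(ii), we obtain the following.

\begin{cor}\label{cor:wait}
For the GI/GI/1 sequence of Section \ref{sec:model}, the law of a variable $Y\ge0$ is a weak limit of stationary waiting time laws, under suitable disciplines, if and only if
\[
\E\min(Y,x)\le1-e^{-x}\qquad\text{for all }x\ge0 .
\]
\end{cor}

\section{Poisson arrivals at a fixed load}
\label{sec:poisson}
We now consider a single M/GI/1 queue with $\rho<1$, whose service time $\sigma$ satisfies $\E\sigma^2<\infty$. In this section $V$ is the stationary FIFO waiting time, and feasibility refers to this $V$. Put $\eps=1-\rho$. By the Pollaczek--Khinchine formula, $m=\lambda\E\sigma^2/(2\eps)$, and $V$ is a sum of $\nu$ i.i.d.\ variables of density $\PP(\sigma>x)/\E\sigma$, where $\nu$ is independent of them and $\PP(\nu=n)=\eps\rho^n$. In particular $V$ has support $[0,\infty)$.

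\begin{theorem}\label{thm:poisson}
\emph{(a)} Under every discipline, the pair $(P,W)$ is feasible and balanced. Hence the law $G$ of $R$ satisfies (\ref{eq:main}), with equality at $u=1$.

\emph{(b)} Let $\E\sigma=1$ and $1/2\le\rho<1$. For every law $G$ satisfying (\ref{eq:main}) with equality at $u=1$, there is a target discipline under which
\[
d(\text{law of }R,\ G)\le C\Big(\eps^{-1/2}+\eps\int|x|^{3/2}\,(F+G)(dx)\Big),
\]
where $C$ depends only on $\E\sigma^2$.
\end{theorem}

The mean waiting time has order $\eps^{-1}$. If $F$ and $G$ live on this scale, in the sense that their moments of order $3/2$ are $O(\eps^{-3/2})$, the error in (b) is $O(\eps^{-1/2})$.

\begin{proof}[Proof of (a)]
We have $\Ez W=\E V$. By Lemma \ref{lem:pair}(ii), it suffices to prove that
\begin{equation}\label{eq:const}
\Ez(W-a(P))^+\ge\E(V-x)^+,\qquad\text{where }x=\E a(P),
\end{equation}
for every integrable $a\ge0$. Let $H_1$ be the distribution function of $a(P)$, let $H_0=\one_{[x,\infty)}$, and put $H_\theta=(1-\theta)H_0+\theta H_1$. Given the arrival and service times, colour the customers with $T_n\le0$ red independently, with probabilities $H_\theta(-T_n)$. Let $z(\theta)$ be the mean of the variable $Z$ in (\ref{eq:Z}).

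For $\theta=1$ we may take as red the customers with $T_n+a(P_n)\le0$. For $\theta=0$ the red customers are those with $T_n\le-x$, and FIFO gives them priority. So (\ref{eq:campbell}) yields
\[
\lambda\Ez(W-a(P))^+\ge z(1),\qquad\lambda\E(V-x)^+=z(0).
\]
It remains to show that $z$ is nondecreasing.

Let $\nabla_nZ$ be the value of $Z$ when $C_n$ is red, minus its value when $C_n$ is not red. Serve the queue with three priority levels: first the red customers other than $C_n$, then $C_n$, then the rest. Both values of $Z$ are read from this one queue, and $\nabla_nZ$ is the indicator that $C_n$ is still waiting at time $0$.

Given the arrival and service times, $Z$ depends only on the finitely many colours in the current busy period. Differentiating its conditional mean, as in the Margulis--Russo formula, we get
\[
z'(\theta)=\E\sum_{T_n\le0}(H_1-H_0)(-T_n)\,\nabla_nZ=\lambda\int_0^\infty(H_1-H_0)(s)\,I_\theta(s)\,ds .
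\]
Differentiation under the expectation is allowed because $H_1-H_0$ is integrable. The second equality is Mecke's formula for the Poisson process. In it, $I_\theta(s)$ is the probability that an extra customer, inserted at time $-s$ with the intermediate priority, is still waiting at time $0$.

Compare the queues with and without the extra customer. In both, the durations of the services started from time $-s$ on are i.i.d., and independent of the arrivals, the colours and the state just before $-s$. We may thus use the same durations in both. Then the extra customer affects nobody as long as he waits. He is still waiting at $0$ if and only if, in the queue without him, the server is busy throughout $[-s,0]$ and starts only red customers in this interval. These events decrease with $s$, so $I_\theta$ is nonincreasing.

Finally, $H_1-H_0$ is nonnegative on $[0,x)$, nonpositive on $[x,\infty)$, and has integral zero. Hence
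\[
z'(\theta)=\lambda\int_0^\infty(H_1-H_0)(s)\big(I_\theta(s)-I_\theta(x)\big)ds\ge0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
Here $\lambda=\rho$, and $C$ denotes constants depending only on $\E\sigma^2$. By Lemma \ref{lem:marginal}, $G$ is the law of $P-Y$ for a balanced feasible pair. Take $y$ from Lemma \ref{lem:pair}, and use the targets $Y_n=y(P_n,\hat Q(T_n-),U_n)$.

Since arrivals are Poisson, the law of $Q(0-)$ under $\Pz$ is that of $Q(0)$ under $\PP$. By \cite{HN}, this is the Poisson law with random parameter $\lambda V$. Hence $\Ez Y_0=m$, and (\ref{eq:lip}) gives
\begin{equation}\label{eq:close}
d\big((P,Y_0),(P,Y)\big)\le\sqrt{m/\lambda}.
\end{equation}
By (\ref{eq:K}), $\Ez|W-Y_0|=2\E K/\lambda$. We now bound $\E K$.

Let $k(j,s)=\PP(y(P,j/\lambda,U)>s)$. This is nondecreasing in $j$, and $\lambda\int_0^\infty k(j,s)\,ds=j$. The counting process $J(t)$, $t\le0$, has compensator
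\[
\tilde J(t)=\lambda\int_{-t}^\infty k(Q(-s),s)\,ds .
\]
The martingale $J-\tilde J$ has variance $\E J(0)=\lambda m$ at time $0$. By Doob's inequality, $\E\sup_{t\le0}|J(t)-\tilde J(t)|\le2\sqrt{\lambda m}$. Put $\underline Q(s)=\min_{[-s,0]}Q$. For $s\ge-t$ we have $\underline Q(s)\le Q(t)$. So, for all $t\le0$ at once,
\[
\tilde J(t)-Q(t)\le\lambda\int_0^\infty\big[k(Q(-s),s)-k(\underline Q(s),s)\big]ds .
\]
Lemma \ref{lem:path} then gives
\begin{equation}\label{eq:EK}
\E K/\lambda\le2\sqrt{m/\lambda}+\int_0^\infty\E\big[k(Q(-s),s)-k(\underline Q(s),s)\big]ds .
\end{equation}

\begin{lemma}\label{lem:cross}
For all integers $j\ge1$ and all $s\ge0$,
\[
\PP\Big(\min_{[0,s]}Q<j\le Q(0)\Big)\le C\big(\eps+\min(1,\eps\sqrt s)\big)\,\PP(Q(0)\ge j).
\]
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:cross}]
The variable $Q(0)$ is distributed as $\chi_1+\dots+\chi_\nu$, where the $\chi_i$ are i.i.d.\ mixed Poisson variables, one for each term of $V$. These terms have density at most $1$, so they are stochastically larger than $U$. Thus $\PP(\chi_1\ge1)\ge1-\E e^{-U/2}>1/5$. The random walk with steps $\chi_i$ therefore spends a mean time at most $5$ at each level. Since $\PP(\nu=n)\le\eps$, we get $\PP(Q(0)<i)\le5\eps i$ for integers $i\ge1$.

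Next we use the ``new worse than used'' property of geometric sums (see \cite{Bro}). Once the partial sums have reached $j$, the remaining sum is an independent copy of the whole, because $\nu$ is memoryless. Hence
\begin{equation}\label{eq:nwu}
\PP(j\le Q(0)<j+i)\le\PP(Q(0)\ge j)\,\PP(Q(0)<i)\le5\eps i\,\PP(Q(0)\ge j).
\end{equation}

By (\ref{eq:starts}), $\min_{[0,s]}Q\ge Q(0)-\Delta$, where $\Delta=\sup_{0\le r\le s}(1+N(r)-A(0,r])$ is independent of $Q(0)$. Let $\Sigma_n$ be the $n$-th renewal time of $N$. Since $\Sigma_{N(r)}\le r$,
\[
\Delta\le1+\max_{n\le N(s)+1}|n-\Sigma_n|+\eps s+\sup_{0\le r\le s}\big|A(0,r]-\lambda r\big| .
\]
The stopping time $N(s)+1$ has mean at most $s+\E\sigma^2$, by Lorden's inequality \cite{Lor}. Doob's inequality and Wald's identity for the variance give $\E\Delta\le C(1+\sqrt s+\eps s)$. Apply (\ref{eq:nwu}) with $i=\Delta$. The probability to be estimated is at most $\PP(Q(0)\ge j)$ times $\min(1,C(\eps+\eps\sqrt s+\eps^2s))$, which proves the lemma.
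\end{proof}

Write $k(i,s)=\sum_{j=1}^i(k(j,s)-k(j-1,s))$, a sum of nonnegative terms. By stationarity and Lemma \ref{lem:cross}, the integrand in (\ref{eq:EK}) is at most
\[
C\big(\eps+\min(1,\eps\sqrt s)\big)\,\E k(Q(0),s),\qquad\text{and}\qquad\E k(Q(0),s)=\Pz(Y_0>s).
\]
The integral is thus at most $C(\eps m+\Ez\psi(Y_0))$, where $\psi(w)=\int_0^w\min(1,\eps\sqrt s)\,ds$. The function $\psi$ is $1$-Lipschitz and $\psi(w)\le\eps w^{3/2}$. So (\ref{eq:close}) gives $\Ez\psi(Y_0)\le\eps\E Y^{3/2}+\sqrt{m/\lambda}$. Collecting the bounds and using $m\le C/\eps$, we obtain
\[
d\big((P,W),(P,Y)\big)\le C\big(\eps^{-1/2}+\eps\,\E Y^{3/2}\big).
\]
The claim follows, since $Y\le P+|P-Y|$ and the map $(p,w)\mapsto p-w$ is $1$-Lipschitz.
\end{proof}

\section{Comments}
\label{sec:comments}
The heavy-traffic form of the comparison in \cite{Moy} can be read from (\ref{eq:main}). In the definition of $\Lambda_G$, keep only $y=\infty$ and integrate only over a half-line $(x,\infty)$. This gives $\int_x^\infty\bar G\ge u\pi(x)-\ell_V(u)$. The supremum of the right side over $u$ is $\E(\pi(x)-V)^+$, the value for EDF. The remaining inequalities also constrain $G$ locally. The counterexample in Corollary \ref{cor:converse} rests on the simplest of these constraints: when the queue is nearly empty, customers of every patience are served almost at once, so $G$ cannot have a gap where $F$ has mass.

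Corollary \ref{cor:wait} should be compared with the mixtures of exponentials found in \cite{Kin82}. Target disciplines use a clock and are tuned to the load, and they produce laws of a quite different kind. For example, round an exponential variable at random to one of the two neighbouring integers, preserving its conditional mean. The resulting law is attainable, so the waiting time can be made asymptotically integer valued. When an attainable law has mean less than one, the missing part of the mean is carried by a vanishing fraction of customers who wait very long.

Inequality (\ref{eq:const}) with $a(P)=P$ says that, for Poisson arrivals and a given mean patience, the mean lateness is smallest for constant patience and FIFO. Analogous statements for losses under hard deadlines, proved for FIFO and conjectured for EDF, are discussed in \cite{DJS}.

Exact feasibility can fail without Poisson arrivals. If $(P,W)$ is feasible, balanced and square integrable, then
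\[
\operatorname{Var}W=\operatorname{Var}V+\operatorname{Var}(W-V)\ge\operatorname{Var}V+\operatorname{Var}\E[W|P].
\]
Take unit service times, arrivals at $0,\delta,2\delta$ modulo $4$ with a uniform shift, and $P$ uniform on $\{0,1\}$. As $\delta\to0$, the variances of the waiting time under EDF and FIFO differ by $O(\delta)$, whereas $\operatorname{Var}\E[W|P]$ stays bounded away from zero under EDF.

We have not determined the exact set of laws at a fixed load, where the LDF bound of \cite{Moy} also applies. Nor do we claim that the exponent $1/2$ in Theorem \ref{thm:poisson}(b) is optimal.

\end{document}
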